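\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1.1in]{geometry}

\newtheorem{proposition}{Proposition}
\newcommand{\bm}[1]{\mathbf{#1}}
\newcommand{\bb}[1]{\boldsymbol{#1}}
\newcommand{\Eh}{\widehat{\mathcal{E}}}
\newcommand{\Ord}{\mathcal{O}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}

\begin{document}

\begin{center}
{\LARGE\bf A Short Proof of the Square-Root Rule\\[.2cm] for Data Splitting}\\[.4cm]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent A well-known rule of Joseph (2022) divides the data for a linear regression with $p$ parameters between training and testing in the proportion $\sqrt p:1$. Its derivation rests on a variance calculation and on an asymptotic result imported from the theory of cross-validation. We give a short, self-contained proof that uses neither. It applies to every distribution of the predictors for which the criterion being minimized is finite for at least one split.
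\end{abstract}

\section{Introduction}

A row of data that is held out for testing a model cannot be used for fitting it. A large testing set therefore gives a precise assessment of a poor fit, and a small one gives a noisy assessment of a good fit.

The best compromise depends on the criterion. \cite{picard1990} suggested holding out between a quarter and a half of the rows, and the variance criterion of \cite{afendras2019} leads to one half. Under the mean squared error criteria of \cite{larsen1999} and \cite{dubbs2021}, almost all of a large dataset goes to testing. \cite{joseph2022} minimized the second moment of the testing error and obtained the ratio $\sqrt p:1$ for a linear model with $p$ parameters.

Joseph's argument has two parts. The mean and variance of the testing error are first computed by repeated conditioning, using the moments of normal quadratic forms. This leaves three moments of traces of a random matrix. The asymptotic step is then referred to Proposition 4 of \cite{afendras2019}, whose regression analysis draws on a separate study of uniform integrability \citep{afendras2016}. Related moments have been evaluated by \cite{dubbs2021} for Gaussian predictors, using Selberg-type integrals. \cite{mourtada2022} bounded the mean error under small-ball and fourth-moment conditions on the predictors, using a PAC-Bayesian estimate for the smallest eigenvalue of the Gram matrix.

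This article proves the rule without these tools. The testing error is a sum of three orthogonal terms, so Pythagoras' theorem reduces the criterion to the first two moments of one scalar, the prediction variance. Its second moment is small because least squares does at least as well as averaging the fits from disjoint blocks of rows. Its first moment is then determined by the fact that leverages add up to $p$. No limit theorem, eigenvalue estimate, or normal theory is needed.

Each step has precedents. The decomposition is of the type introduced by \cite{hoeffding1948}. Blocking and convexity are used in time series analysis to bound negative moments of Gram matrices \citep{ing2003}. The leverage identity and the lower bound it gives appear in \citet[Sec.~2.2]{mourtada2022}. Our contribution is to notice that these steps together prove the whole result, with finiteness of the criterion taking the place of regularity conditions on the predictors.

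\section{Optimal Ratio}

\subsection{Mathematical Formulation}

Consider $N=n+m$ independent and identically distributed rows. The rows $(\bm x_j,y_j)$, $j=1,\ldots,n$, are used for training and the rows $(\bm u_i,v_i)$, $i=1,\ldots,m$, for testing. Write $\gamma=m/N$. For a vector $\bm f(\bm x)$ of $p\ge1$ features, assume that
\begin{equation}\label{eq:model}
y=\bm f(\bm x)'\bb\beta+\sigma\epsilon,\qquad E(\epsilon|\bm x)=0,\quad E(\epsilon^2|\bm x)=1,\quad E(\epsilon^4|\bm x)\le K,
\end{equation}
where $\sigma>0$ and $K\ge3$ are constants. Let $\kappa=E(\epsilon^4)$. \cite{joseph2022} lists only the first two moment conditions, but his variance calculation uses the normal value $E(\epsilon^4|\bm x)=3$. His case is thus $K=\kappa=3$. Allowing other values costs nothing in our proof.

Let $\bm F_x$ and $\bm F_u$ be the matrices with rows $\bm f(\bm x_j)'$ and $\bm f(\bm u_i)'$. The least squares estimate and the testing error are
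\[
\hat{\bb\beta}=(\bm F_x'\bm F_x)^{-1}\bm F_x'\bm y,\qquad
\Eh=\frac1m\sum_{i=1}^m\{v_i-\bm f(\bm u_i)'\hat{\bb\beta}\}^2,
\]
and the criterion to be minimized over $\gamma$ is $E\{\Eh^2\}$. Call a split $(n,m)$ \emph{admissible} if the criterion is defined and finite, that is, if $\bm F_x$ has rank $p$ almost surely and $E\{\Eh^2\}<\infty$. Unless some split is admissible, there is nothing to minimize.

\subsection{Linear Regression}

The prediction at $\bm u$ is $\bm w(\bm u)'\bm y$, with weights $\bm w(\bm u)=\bm F_x(\bm F_x'\bm F_x)^{-1}\bm f(\bm u)$. Given the predictors, its variance is $\sigma^2q(\bm u)$, where
\begin{equation}\label{eq:gm}
q(\bm u)=\bm f(\bm u)'(\bm F_x'\bm F_x)^{-1}\bm f(\bm u)=\|\bm w(\bm u)\|^2=\min\{\|\bm w\|^2:\bm F_x'\bm w=\bm f(\bm u)\}.
\end{equation}
The last equality is the Gauss--Markov theorem: $\bm w(\bm u)$ is a solution in the column space of $\bm F_x$, and any other solution differs from it by a vector orthogonal to that space. Put
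\[
\bar q=\frac1m\sum_{i=1}^m q(\bm u_i),\qquad
\delta_i=\frac{\bm f(\bm u_i)'(\hat{\bb\beta}-\bb\beta)}{\sigma},\qquad
D=\frac1m\sum_{i=1}^m\delta_i^2 .
\]
The following identity is the application of Pythagoras' theorem. It is proved in the Appendix.

\begin{proposition}\label{prop:exact}
If $\bm F_x$ has rank $p$ almost surely, then
\begin{equation}\label{eq:exact}
E\{\Eh^2\}=\sigma^4\left\{1+\frac{\kappa-1}{m}+\left(2+\frac4m\right)E(\bar q)+E(D^2)\right\},
\end{equation}
and $E(\bar q^2)\le E(D^2)\le K\,E(\bar q^2)$. The value $+\infty$ is allowed.
\end{proposition}

It remains to see that $E(\bar q)$ is close to $p/n$ and that $E(\bar q^2)$ is negligible.

\begin{proposition}\label{prop:asym}
Suppose that some split is admissible, and let $n_0$ be the smallest training size of such a split. There is a constant $C$ such that, for all $n\ge n_0$ and $m\ge1$,
\begin{equation}\label{eq:bound}
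E\{\Eh^2\}=\sigma^4\left\{1+\frac{2p}{n}+\frac{\kappa-1}{m}+R\right\},\qquad 0\le R\le\frac{4p}{nm}+\frac{C}{n^2}.
\end{equation}
In particular, if $\kappa=3$, then uniformly for $\gamma$ in compact subsets of $(0,1)$,
\begin{equation}\label{eq:asym}
E\{\Eh^2\}=\sigma^4\left\{1+\frac{2p}{N(1-\gamma)}+\frac{2}{N\gamma}\right\}+\Ord\left(\frac1{N^2}\right).
\end{equation}
\end{proposition}

\begin{proof}
Write $\bm f=\bm f(\bm u_1)$ and $q=q(\bm u_1)$, so that $E(\bar q)=E(q)$ and $E(\bar q^2)\le E(q^2)$. Let $B$ be the value of $E(q^2)$ for training size $n_0$. It is finite by Proposition~\ref{prop:exact}, because $q\le m_0\bar q$ for an admissible split $(n_0,m_0)$.

\emph{Second moment.} Take $k=\lfloor n/n_0\rfloor$ disjoint blocks of $n_0$ training rows. Almost surely each block has rank $p$. Let $\bm w_b\in\mathbb R^n$ be the weights for predicting at $\bm u_1$ from block $b$ alone, with zeros outside the block. These vectors are orthogonal, and their average solves $\bm F_x'\bm w=\bm f$. Hence (\ref{eq:gm}) gives $q\le k^{-2}\sum_b\|\bm w_b\|^2$, and by the Cauchy--Schwarz inequality
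\begin{equation}\label{eq:second}
E(q^2)\le\frac1{k^3}\sum_{b=1}^kE\|\bm w_b\|^4=\frac{B}{k^2}\le\frac{4n_0^2B}{n^2}.
\end{equation}

\emph{First moment.} Append the row $\bm f'$ to $\bm F_x$, and let $\bm G=\bm F_x'\bm F_x$. Since $(\bm G+\bm f\bm f')\bm G^{-1}\bm f=(1+q)\bm f$, the new row has leverage $\bm f'(\bm G+\bm f\bm f')^{-1}\bm f=q/(1+q)$. The $n+1$ leverages are identically distributed, and they add up to $p$ because they form the diagonal of a projection of rank $p$. Thus
\begin{equation}\label{eq:lev}
E\left(\frac{q}{1+q}\right)=\frac{p}{n+1}.
\end{equation}
By Jensen's inequality the left side is at most $E(q)/\{1+E(q)\}$, so $E(q)\ge p/(n+1-p)\ge p/n$. Together with $q\le q/(1+q)+q^2$, this gives
\[
0\le E(q)-\frac pn\le E(q^2).
\]
Substituting into (\ref{eq:exact}) yields $0\le R\le 4p/(nm)+(6+K)E(q^2)$, and (\ref{eq:second}) completes the proof.
\end{proof}

Equation (\ref{eq:asym}) is the expansion in Proposition 2 of \cite{joseph2022}. To find the optimal ratio, suppose $\kappa>1$ and complete the square:
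\begin{equation}\label{eq:square}
\frac{2p}{1-\gamma}+\frac{\kappa-1}{\gamma}=c\left\{1+\frac{(\gamma-\gamma^*)^2}{\gamma(1-\gamma)}\right\},
\end{equation}
where $c=(\sqrt{2p}+\sqrt{\kappa-1})^2$ and $\gamma^*=\sqrt{(\kappa-1)/c}$. The unique minimizer is $\gamma^*$. For $\kappa=3$ it equals
\begin{equation}\label{eq:opt}
\gamma^*=\frac1{\sqrt p+1}.
\end{equation}
This proves the main result: \emph{the asymptotically optimal ratio of training to testing rows is $\sqrt p:1$.}

Because $R\ge0$ for every admissible split, we can also locate any exact minimizer $\gamma_N$ of the criterion. Comparing it with the split $m=\lceil\gamma^*N\rceil$ in (\ref{eq:bound}) and (\ref{eq:square}) gives $4c(\gamma_N-\gamma^*)^2/N\le\Ord(N^{-2})$. Hence $\gamma_N=\gamma^*+\Ord(N^{-1/2})$.

\subsection{Examples}

Three examples show how our statements compare with those of \cite{joseph2022}.

First, let the errors be normal and put $\bm A=\frac nm(\bm F_x'\bm F_x)^{-1}\bm F_u'\bm F_u$, so that $\bar q=\tr(\bm A)/n$. Given the predictors, the $\delta_i$ are centered normal with covariance matrix $\bm F_u(\bm F_x'\bm F_x)^{-1}\bm F_u'$. Therefore $E(D^2)=E\{(\tr\bm A)^2+2\tr(\bm A^2)\}/n^2$. Also $E\{\Eh\}=\sigma^2\{1+E(\bar q)\}$ by (\ref{eq:anova}) below. Subtracting the square of this mean from (\ref{eq:exact}) recovers Joseph's exact formula
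\[
\var\{\Eh\}=\sigma^4\left\{\frac2m+\frac{4E(\tr\bm A)}{mn}+\frac{2E\{\tr(\bm A^2)\}+\var(\tr\bm A)}{n^2}\right\}.
\]

Second, the condition $\kappa=3$ cannot be dropped from (\ref{eq:opt}). For a model with only an intercept, $q=1/n$ and every split is admissible. With Laplace errors we have $\kappa=6$, and the optimal testing fraction tends to $\sqrt5/(\sqrt2+\sqrt5)\approx0.61$ instead of $0.5$.

Third, Joseph states (\ref{eq:asym}) under the hypothesis that the normalized training and testing Gram matrices have a common positive definite limit. This does not ensure that the criterion is finite. Let $\bm f(x)=(1,x)'$ and $x=e^{-1/U}$, with $U$ uniform on $(0,1)$. The predictor is bounded and continuously distributed, so the rank and limit conditions hold almost surely. For any $s\ge1$, the event that $u_1\ge e^{-2}$ and all $x_j\le e^{-s}$ has probability $1/(2s^n)$. The weights satisfy $\sum_jw_jx_j=u_1$, so $q\ge u_1^2/\sum_jx_j^2$ and
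\[
E(q)\ge\frac{e^{2s-4}}{2ns^n}\longrightarrow\infty\qquad\text{as }s\to\infty .
\]
The criterion is then infinite for every split. Finiteness is thus a tacit assumption of the original statement, and it is implied by (\ref{eq:asym}) itself. In Joseph's model, Proposition~\ref{prop:asym} proves (\ref{eq:asym}) in every case in which it is true.

\section{Other Designs}

The same method covers two further readings of the assumptions that arise in practice. Neither is needed for the proof above.

Suppose first that the predictors are fixed, the errors are independent and identically distributed, and $\bm F_x'\bm F_x/n$ and $\bm F_u'\bm F_u/m$ have a common positive definite limit. Proposition~\ref{prop:exact} still holds, because it is proved conditionally on the predictors. Since $n\bar q=\tr(\bm A)\to p$, for fixed $\gamma$ it gives
\[
E\{\Eh^2\}=\sigma^4\left\{1+\frac{2p}{n}+\frac{\kappa-1}{m}+\frac{2\{\tr(\bm A)-p\}}{n}\right\}+\Ord\left(\frac1{N^2}\right).
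\]
The extra term is $o(1/N)$, so the coefficient of $1/N$ and its minimizer $\gamma^*$ are unchanged. The extra term is $\Ord(N^{-2})$ exactly when $\tr(\bm A)-p=\Ord(1/N)$. This includes the matched splits of \cite{picard1990}, for which $\bm A=\bm I_p$. Convergence alone gives no such rate. For $\bm f(x)=(1,x)'$, $x_j=(-1)^j$ and $u_i=(-1)^i(1+i^{-1/2})^{1/2}$, both limits are $\bm I_2$, but $\tr(\bm A)-2\ge m^{-1/2}$ for even $n$. A similar construction appears in \cite{afendras2016}.

Suppose next that the predictors are random but partly categorical. The event $\Omega_n$ that $\bm F_x$ has rank $p$ may then have probability less than one, and it is natural to use the criterion $E\{\Eh^2|\Omega_n\}$. Assume that it is finite for one split $(n_0,m_0)$ with $\pi=P(\Omega_{n_0})>0$. Proposition~\ref{prop:exact} holds conditionally on $\Omega_n$, so $B=E(q^2|\Omega_{n_0})$, computed at training size $n_0$, is finite. The two steps of the proof change as follows.
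\begin{enumerate}
\item The number $L$ of blocks of rank $p$ is binomial with parameters $k$ and $\pi$. Averaging over these blocks only gives
\[
E(q^2;L\ge1)\le B\,E(L^{-2};L\ge1)\le E\left\{\frac{6B}{(L+1)(L+2)}\right\}\le\frac{6B}{\pi^2k^2}.
\]
On $\Omega_n\cap\{L=0\}$ some set of $n_0$ rows has rank $p$, and by (\ref{eq:gm}), $q$ is at most its value for that set. Any given set of $n_0$ rows is independent of at least $k-n_0$ blocks, all of which must be singular. So this event contributes at most $\binom{n}{n_0}B(1-\pi)^{k-n_0}$ for $k>n_0$, which is exponentially small. Hence $E(q^2|\Omega_n)=\Ord(n^{-2})$.
\item Whatever the rank, the diagonal entries of the projection onto the column space of the augmented matrix are identically distributed, lie in $[0,1]$, and add up to that rank. Since $1-P(\Omega_n)\le(1-\pi)^k$, equation (\ref{eq:lev}) holds conditionally on $\Omega_n$ up to an exponentially small error. As $0\le q-q/(1+q)\le q^2$, we get $E(q|\Omega_n)=p/n+\Ord(n^{-2})$.
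\end{enumerate}
For $\kappa=3$, the expansion (\ref{eq:asym}) therefore holds for the conditional criterion too.

\section{Conclusions}

We have derived the $\sqrt p:1$ rule from Pythagoras' theorem, the Gauss--Markov theorem, and the sum of the leverages. The proof shows where the rule comes from. To first order, estimating the parameters adds $2p/n$ to the normalized criterion, and the noise in the testing set adds $(\kappa-1)/m$. Once the criterion is finite, the distribution of the features affects only the remainder. The kurtosis of the errors affects the ratio itself, which in general is $\sqrt{2p/(\kappa-1)}:1$. As in the original result, $p$ is fixed and the linear model is assumed to be correct.

\section*{Appendix: Proof of Proposition 1}

Until the last sentence, all expectations are conditional on the predictors of all $N$ rows. Let $\bm e=(e_1,\ldots,e_n)'$ and $\bb\epsilon=(\epsilon_1,\ldots,\epsilon_m)'$ be the standardized training and testing errors. Their entries are independent and satisfy the moment conditions in (\ref{eq:model}). With $\bm w=\bm w(\bm u_i)$ we have $\delta_i=\bm w'\bm e$. Thus $E(\delta_i)=0$, $E(\delta_i^2)=q(\bm u_i)$, and
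\[
E(\delta_i^4)=\sum_jw_j^4E(e_j^4)+3\sum_{j\ne l}w_j^2w_l^2\le Kq(\bm u_i)^2 .
\]
Hence $E(D)=\bar q$, and $E(\delta_i^2\delta_l^2)\le Kq(\bm u_i)q(\bm u_l)$ by the Cauchy--Schwarz inequality. It follows that $\bar q^2\le E(D^2)\le K\bar q^2$.

The $i$th testing residual is $\sigma(\epsilon_i-\delta_i)$, so
\begin{equation}\label{eq:anova}
\frac{\Eh}{\sigma^2}=(1+D)+\frac1m\sum_{i=1}^m(\epsilon_i^2-1)-\frac2m\sum_{i=1}^m\epsilon_i\delta_i .
\end{equation}
The first term depends only on $\bm e$. The second depends only on $\bb\epsilon$ and has mean zero. The third has mean zero given $\bm e$, and also given $\bb\epsilon$. The three terms are therefore orthogonal, and their second moments add:
\[
\frac{E\{\Eh^2\}}{\sigma^4}=\{1+2\bar q+E(D^2)\}+\frac1{m^2}\sum_{i=1}^m\{E(\epsilon_i^4)-1\}+\frac{4\bar q}{m}.
\]
Every term is nonnegative, and averaging over the predictors proves the proposition. \qed

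\end{document}
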